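# INTEGRALITY GAPS FOR SPANNING NETWORKS THAT STAY d-EDGE CONNECTED AFTER k NODE FAILURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grötschel and Monma formulated an integer program for designing a cheapest network in which, after the failure of any k nodes, every two surviving nodes are still joined by d edge-disjoint paths. Its LP-relaxation is studied here for the case that k and d are the same for all pairs. The integrality gap is shown to be bounded by a polynomial in k, independently of d and of the size of the graph. Once d exceeds a polynomial in k and 1/ε, some network costing no more than the LP optimum retains (1 − ε)d paths. Both results extend, with polynomial dependence on Δ, to path requirements that vary within a factor Δ. They yield randomized algorithms that run in polynomial time for fixed k, Δ, and ε.

## 1. Introduction.

A communication network that merely stays connected when a switch fails may be left with too little capacity to be useful. The model of Grötschel and Monma (1990) addresses this by prescribing both the number k of nodes that may fail and the number d of edge-disjoint paths that must remain. Its two extreme cases, edge connectivity (k = 0) and node connectivity (d = 1), are by now well understood. The uncrossing methods that handle them do not apply directly in between, because the requirement on a cut drops from d to zero when one node too many is deleted.

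Grötschel and Monma proposed linear relaxations of their model as a source of lower bounds. We ask how good the basic bound is. Can it deteriorate without limit as the network and the required capacity grow, or does the number of failing nodes alone control it?

We show that k controls it whenever all pairs have the same k and d. The integrality gap is then O((k + 1)^18 log(k + 2)), and it can be arbitrarily close to k + 1. If d is large in terms of k and 1/ε, the LP value pays for a network that keeps (1 − ε)d paths. If, in addition, links may be duplicated freely, the gap is at most 1/(1 − ε). These results extend to path requirements within a bounded ratio of one another. They do not cover Steiner nodes or pair-dependent values of k.

The model, earlier work, and two lower bounds are presented in § 2. In § 3 we buy a preliminary network, after which only certain cuts need attention. Section 4 shows that these cuts become simple in a suitable linear order, whichever nodes fail. This structure is used in §§ 5 and 6 to round fractional solutions, and the main theorems follow in § 7.

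## 2. The model and its relaxation.

Let G = (V, E) be a graph on n nodes, with parallel edges allowed and with costs c_e ≥ 0. Fix an integer k with 0 ≤ k ≤ n − 2. A *separation* is a triple (A, Z, B) of disjoint sets with union V such that A, B ≠ ∅ and |Z| ≤ k. The set [A : B] of edges between A and B is its *failure cut*. We write x(F) for the sum of x_e over e ∈ F, and δ(W) for the set of edges leaving W.

Each pair s, t has nonnegative integer requirements r_st for the intact network and d_st for the damaged one. The relaxation is

**(2.1)** min cᵀx subject to

(i) x(δ(W)) ≥ r_st for all W ⊆ V, s ∈ W, t ∉ W;

(ii) x([A : B]) ≥ d_st for all separations (A, Z, B), s ∈ A, t ∈ B;

(iii) 0 ≤ x_e ≤ 1 for all e ∈ E.

Grötschel and Monma list (ii) only for |Z| = k. The other inequalities follow by moving nodes different from s and t into Z. An edge set is *feasible* if its incidence vector satisfies (2.1). Throughout we assume that, for some d ≥ 1 and Δ ≥ 1,

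**(2.2)** d ≤ d_st ≤ Δd for all pairs s, t.

The uniform case is Δ = 1.

For k = 0 the gap is at most 2 by Jain (2001). For k = 0 and uniform requirements, Hershkowitz, Klein, and Zenklusen (2024) round at no extra cost while losing only an additive constant in connectivity. For d_st ≡ 1, Belgi and Nutov (2026) give a constant-factor approximation for all k, relative to a stronger relaxation. We do not improve on these results.

For k ≥ 1 and general d, we know of no published bound independent of n. In the uniform case, independent rounding and the cut counting of Karger (1999), applied to every Z, give the factor O((k + 1) log n). The same method preserves (1 − ε)d paths when d is at least of order (k + 1)ε⁻² log n. Ibrahimpur and Végh (2025) obtain a logarithmic factor by independent rounding for a related model of edge failures. When k and d are part of the input, even testing feasibility is NP-hard; see Bonnet and Cabello (2021).

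Some dependence on k is unavoidable.

*Example* 2.3. Take a large complete graph with r = 0 and d_st ≡ d. The edges at one node v cost 1, and all others cost 0. Setting x_e = d/(n − 1 − k) at v and x_e = 1 elsewhere gives a solution of (2.1) whose cost tends to d. A feasible network needs k + d edges at v. Thus the gap can be arbitrarily close to 1 + k/d.

The next observation shows that the constant factor of Belgi and Nutov does not extend to d = 2. It adapts the set cover construction for robust matchings of Hommelsheim, Mühlenthaler, and Schaudt (2021).

**PROPOSITION 2.4.** *There is a constant a > 0 such that, for r = 0, d_st ≡ 2, and k part of the input, it is NP-hard to approximate the cheapest feasible network within a factor a log k.*

*Proof.* Given a set cover instance with elements U and sets 𝒮, let I = {0} ∪ 𝒮 ∪ U and k = |I| − 1. Take complete graphs with doubled edges on {p_i : i ∈ I} and on {p′_i : i ∈ I}. Add the following cross edges:

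- p_i p′_i, once for i ∈ U and twice for i ∉ U;
- p_S p′_u for u ∈ S ∈ 𝒮, and p_u p′_0 for u ∈ U;
- p_0 p′_S for S ∈ 𝒮.

Edges of the last kind cost 1. All others are free and may be assumed chosen.

A network is feasible exactly when no k nodes cover all but at most one of its cross edges. By König's theorem, this means that the cross edges contain a perfect matching after any one of them is deleted. Only the deletion of an edge p_u p′_u with u ∈ U needs checking. A perfect matching avoiding it exists exactly when p_0 p′_S is chosen for some S containing u. So feasible networks correspond to set covers of equal cost, and the claim follows from the logarithmic hardness of set cover (Raz and Safra (1997)). □

## 3. Skeletons.

We use a special case of the theorem of Frank (2009) on covering positively intersecting supermodular bi-set functions. Consider a digraph on V with integer arc capacities, a root ρ, and a positive integer λ. Take all nonnegative vectors within the capacities that put weight at least λ(k + 1 − |Z|) on the arcs from A to B, for every separation with ρ ∈ A. *These vectors form an integral polytope.* The passage to undirected graphs below follows Khuller and Raghavachari (1996).

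**LEMMA 3.1.** *Let λ be a positive integer, and let y ≥ 0 satisfy y(C) ≥ λ(k + 1) for all failure cuts C. Suppose that y ≤ 1 or λ = 1. Then there is a random edge set F that always has at least λ edges in every failure cut, with Pr[e ∈ F] ≤ 2(k + 1)y_e for all e.*

*Proof.* Replace each edge e by two opposite arcs of capacity ⌈y_e⌉ and weight y_e. For any root, these weights lie in the above polytope. Hence they are the expectation of a random integer point of it.

Draw such a point for each of k + 1 distinct roots, and let F consist of the edges used by any of them. The probability bound is immediate. In any separation some root lies outside Z, say in A, and its point has weight at least λ on the arcs from A to B. If y ≤ 1 or λ = 1, this gives λ distinct edges. □

A *skeleton* is an edge set that meets every failure cut. A family 𝒞 of failure cuts is *β-light* if there is a random skeleton K with E|K ∩ C| ≤ β for every C ∈ 𝒞. We always take β ≥ k + 1.

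For H ⊆ E, let 𝒞(H) be the family of failure cuts with fewer than Δd edges of H. Once H is bought, only these cuts can violate (2.1)(ii).

**LEMMA 3.2.** *Let x satisfy (2.1)(ii), (iii). Suppose that (k + 1)/d ≤ θ ≤ 1 or that θ = (k + 1)/d. Then there is a random edge set H with Pr[e ∈ H] ≤ 2(k + 1)θx_e such that 𝒞(H) is always β-light for β = 4Δ(k + 1)³/θ.*

*Proof.* Let λ = ⌊θd/(k + 1)⌋, so that λ ≥ θd/(2k + 2). Apply Lemma 3.1 to θx and λ to obtain H.

For fixed H, apply the lemma again, with parameter 1, to the vector equal to (k + 1)/λ on H and 0 elsewhere. This gives a random skeleton K ⊆ H that contains each edge with probability at most 2(k + 1)²/λ. For C ∈ 𝒞(H) we obtain E|K ∩ C| ≤ 2(k + 1)²Δd/λ ≤ β. □

## 4. Linear orders.

Every edge has two *ends*, one at each of its nodes. Suppose that the ends are linearly ordered and colored red and blue. A *break* is a gap between consecutive ends of different colors. An edge is *split* if its two ends have different colors.

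An ordinary cut with few edges in a spanning tree changes sides few times along a tour of that tree; compare Karger (2000). A failed node, however, may have arbitrarily many subtrees on each side. We show that one ordering of the subtrees serves all failures at once. Depth-first trees with sorted children are used for node failures by Kosinas (2023), and the induction for (4.2) is modeled on Mader (1972).

**THEOREM 4.1.** *Let K be a skeleton, let q ≥ 0 be an integer, and put Q = 5(k + 1)³(k + q + 1). The ends of E can be ordered so that every failure cut C with |K ∩ C| ≤ q is the set of split edges of a coloring with at most Q breaks.*

*Proof.* Put m = k + q, and call a separation *small* if its failure cut has at most q edges of K. Take a depth-first search tree of (V, K). Every edge of K then joins a node to one of its ancestors.

*Ordering the children.* Let v have at least two children, and let P be the tree path from the root to v. For a child u, let T_u be the node set of its subtree, and let N_u be the set of K-neighbors of T_u outside T_u. The set N_u lies on P and separates u from its siblings in (V, K). Hence |N_u| ≥ k + 1.

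Call u *clean* for a small separation (A, Z, B) if T_u contains no node of Z and meets no edge of K ∩ [A : B]. At most m children are unclean. If u is clean, then T_u lies on one side, and N_u ∖ Z lies on the same side. Call two children *separable* if some small separation has them clean and on opposite sides.

We claim that every nonempty set J of pairwise separable children satisfies

**(4.2)** |J| + m ≤ (m + 1)(|N(J)| − k), where N(J) = ⋃_{u∈J} N_u.

This is clear for |J| = 1. Otherwise choose a small separation that has two members of J clean and on opposite sides. Let J_A and J_B be the clean members of J on the two sides. Both are nonempty, and

|J| + m ≤ (|J_A| + m) + (|J_B| + m).

Since N(J_A) ∩ N(J_B) ⊆ Z, we also have

(|N(J_A)| − k) + (|N(J_B)| − k) ≤ |N(J)| − k.

Thus (4.2) follows by induction.

Start with one list for each child of v. Whenever the first members of two lists are inseparable, reverse one list and append the other. At the end, consecutive members of a list are inseparable, and the first members are pairwise separable.

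By (4.2) and Hall's theorem, each list can be given an *anchor* in N_u, where u is its first member, so that no node anchors more than m + 1 lists. Concatenate the lists in the order of their anchors along P.

Now fix a small separation. Call two consecutive children a *bad pair* unless both are clean and on the same side. Call a list *irregular* if it has an unclean member or its anchor lies in Z. There are at most m + k(m + 1) irregular lists, and every other list lies entirely on the side of its anchor. The bad pairs are counted as follows.

- At most 2m lie within lists, since each of these involves an unclean child.
- At most 2m + 2k(m + 1) lie at the border of an irregular list.
- At most m lie between two regular lists. Indeed, the part of P between the two anchors contains an edge of [A : B] or an interior node in Z, and these parts overlap only in their endpoints.

So v has at most 5(k + 1)(m + 1) bad pairs.

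*Ordering the nodes.* Walk around the tree, visiting children in the chosen order, and order V by first visits. Delete all visits to Z from the walk. Each remaining change of side occurs across a tree edge in [A : B], or across a maximal stretch of deleted visits.

There are at most 2q changes of the first kind. At most 2k stretches contain the first or last visit to a node of Z. Every other stretch is a single visit to a node of Z between two consecutive children, and it causes a change only if these form a bad pair.

Color B blue and A ∪ Z red. Reinserting Z adds at most 2k changes, so the number p of color changes along V satisfies

p + 2 ≤ 2q + 4k + 5k(k + 1)(m + 1) + 2 ≤ 5(k + 1)²(m + 1).

*Ordering the ends.* Sort the ends by their own node, and then by the other node of their edge. Give an end outside Z the color of its own node. Give an end at a node of Z the color of the other node of its edge. The split edges are then exactly [A : B]. The ends at each node of Z contribute at most p + 2 additional breaks, so there are at most p + k(p + 2) ≤ Q breaks. □

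## 5. Windows.

The number of colorings with few breaks grows with the graph, so a union bound over them would cost a factor log n. We show that their split edges can be assembled from pieces of which only boundedly many start at any edge. A *window of length w* in a sequence consists of w consecutive terms. Its first term is its *leader*.

**THEOREM 5.1.** *Let Y be a set of edges whose ends are linearly ordered, and let Q, b, w be positive integers with w ≤ b. Consider all colorings with at most Q breaks and at most b split edges. The split edges of each coloring can be partitioned into at most 2Q² sequences so that, over all the colorings together, each edge leads at most (b + Q)^{O(Q)} distinct windows of length w.*

*Proof.* Put L = 2(b + Q) + 1 and D = 12L².

*A removal process.* This process does not depend on any coloring. It maintains a partition of all ends into intervals, called *blocks*, and a set of *live* edges. Initially the blocks are single ends and all edges are live. The *load* of a block is its number of ends of live edges. While live edges remain, perform the first applicable step.

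(a) Merge two adjacent blocks whose total load is at most D.

(b) Remove a live edge with both ends in one block.

(c) In the multigraph formed by the blocks and the live edges, find an edge e whose two blocks are joined by L paths that share no edge and no interior block. Record these paths for e, and remove e.

Loads never exceed D. To see that (c) is possible when (a) and (b) are not, let there be p ≥ 2 blocks. They contain at least p/3 disjoint adjacent pairs, each of load greater than D. So there are more than Dp/6 = 2L²p live edges.

If two blocks are joined by L parallel edges, we are done. Otherwise the underlying simple graph has average degree greater than 4L. By Mader (1972), a simple graph of average degree at least 4L has an L-connected subgraph. Any edge of this subgraph will do, by Menger's theorem.

The *blocks of an edge* will mean those containing its ends when it is removed.

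Fix a coloring. The *type* of a block is the set of breaks in its interior, and the block is *mixed* if its type is nonempty. Suppose that e has distinct blocks X and X′. Then:

**(5.2)** If X′ is not mixed, its color is the majority color of the L ends at which the paths recorded for e leave X.

Indeed, at most b + Q of these paths contain a split edge or a mixed interior block, and the color is constant along each of the others. In particular, every split edge has a mixed block.

*The sequences.* The blocks that ever occur form a laminar family, so there are at most 2Q − 1 nonempty types. Group the split edges according to the set of nonempty types of their blocks. This set has one or two members, so there are at most 2Q² groups. Order each group by time of removal.

*Counting windows.* Fix a leader e. The *state* of a mixed block X of e consists of the colors of its live ends, just before e is removed, and of its leftmost and rightmost ends. This is a string of at most D + 2 colors with at most Q changes. There are at most 2(D + 2)^Q states.

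Until the last edge of the window is removed, the block containing X keeps the type of X. This is because types only grow, and the last edge belongs to the same group as e. All ends added on the left therefore have the color of the leftmost end of X, and similarly on the right. So the state determines the colors of all live ends in this growing block throughout the window.

*Case 1. The group has two types.* Its members are the split edges removed between the two growing blocks. The two states determine the window, giving at most 4(D + 2)^{2Q} possibilities.

*Case 2. The group has one type.* Specify which block of e is mixed, together with its state, and go through the later removals. An edge with no end in the growing block is not in the group. For an edge with both ends there, membership is determined by the known colors.

Let f have exactly one end in the growing block, and let X′ be its other block. By (5.2), f is in the group exactly when both of the following hold:

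- the color of that end differs from the majority color at which the paths recorded for f leave the growing block;
- X′ is not mixed.

The first condition is determined by the state. Suppose that it holds. If X′ contains a block previously reported to be mixed, skip f. Otherwise ask whether X′ is mixed.

Each negative answer supplies a term of the window. By laminarity, the blocks receiving positive answers are disjoint, so there are at most Q positive answers. The window is thus determined by the positions of at most Q positive answers among at most w + Q questions. This allows at most (w + Q + 1)^Q ≤ (D + 2)^Q possibilities, so Case 2 gives at most 4(D + 2)^{2Q} windows in all.

Hence e leads at most 8(D + 2)^{2Q} windows. □

## 6. Rounding.

We select half of the edges at random and repair each poorly sampled window by adding its leader. This kind of repair comes from the quasi-uniform sampling of Varadarajan (2010) and Chan, Grant, Könemann, and Sharpe (2012). Since a single skeleton need not serve all cuts, we add an edge only if sufficiently many skeletons call for it.

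**LEMMA 6.1.** *Let 𝒞 be β-light, let 0 < η ≤ 1/10, and put ω = (k + 1)³β/η². There is a number ℓ(η) = O(ω³ log ω) such that every Y ⊆ E has a random subset Y′ with Pr[e ∈ Y′] ≤ 1/2 + η for all e and, in every outcome,*

|Y′ ∩ C| ≥ (1/2 − 3η)|Y ∩ C| − ℓ(η) *for all C ∈ 𝒞.*

*Proof.* Let K be the random skeleton for 𝒞, and put q = ⌊β/η⌋. By Markov's inequality, each C ∈ 𝒞 has |K ∩ C| ≤ q with probability at least 1 − η. For each outcome K, restrict the order of Theorem 4.1 to the ends of Y. Its parameter Q satisfies Q/η ≤ 10ω.

Let ℓ = ⌈aω³ log ω⌉, where a is a large absolute constant. For j = 1, 2, …, apply Theorem 5.1 with

b = 2^j ℓ and w = ⌊ηb/(4Q²)⌋.

Choose R ⊆ Y uniformly at random. Call a window *poor* if fewer than (1/2 − η)w of its edges lie in R, and let Φ(j, K) be the set of leaders of poor windows. Hoeffding's inequality gives

Pr_R[e ∈ Φ(j, K)] ≤ (b + Q)^{O(Q)} exp(−2η²w) ≤ η²2^{−j}.

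For the last step, note that 2η²w ≥ η³b/(4Q²) ≥ Q·2^j·a(log ω)/4000. The logarithm of (b + Q)^{O(Q)}2^j/η² is only O(Q(j + log a + log ω)), so a large constant a suffices.

Now define

Φ_j = {e : Pr_K[e ∈ Φ(j, K)] ≥ η} and Y′ = R ∪ Φ_1 ∪ Φ_2 ∪ ⋯.

Markov's inequality gives Pr_R[e ∈ Φ_j] ≤ η2^{−j}. Thus Pr[e ∈ Y′] ≤ 1/2 + η.

Fix R and C ∈ 𝒞, and put h = |Y ∩ C|. If h ≤ ℓ, there is nothing to prove. Otherwise choose j with b/2 < h ≤ b, and consider a skeleton with |K ∩ C| ≤ q. The set Y ∩ C is then partitioned into at most 2Q² sequences.

Scan each sequence until fewer than w terms remain. If the current window is poor, its leader lies in Φ(j, K), and we advance by one term. Otherwise at least (1/2 − η)w of its terms lie in R, and we advance by w terms. At most 2Q²w ≤ ηh terms are left over in total. Hence

|(R ∪ Φ(j, K)) ∩ C| ≥ (1/2 − η)(1 − η)h.

The expectation of the left side over all K is therefore at least (1/2 − η)(1 − η)²h ≥ (1/2 − 2η)h. Each edge of (Y ∩ C) ∖ Y′ contributes less than η to this expectation. It follows that |Y′ ∩ C| ≥ (1/2 − 3η)h. □

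We apply the lemma to one binary digit at a time, as in Lovász, Spencer, and Vesztergombi (1986).

**THEOREM 6.2.** *Let 𝒞 be β-light, let 0 < ε ≤ 1, and put γ = 2(k + 1)³β/ε². There is a number Λ = O(γ³ log γ) such that, for every y ∈ [0, 1]^E, there is a random edge set F with Pr[e ∈ F] ≤ (1 + ε)y_e for all e and, in every outcome,*

|F ∩ C| ≥ (1 − ε)y(C) − Λ *for all C ∈ 𝒞.*

*Proof.* Let N = ⌈log₂|E|⌉, and round y down to multiples of 2^{−N}. The resulting vector y^N loses at most 1 on each cut.

For i = N, …, 1, let Y be the set of edges for which 2^i y^i_e is odd. Apply Lemma 6.1 with η_i = ε/(10i²). Obtain y^{i−1} by adding 2^{−i} on Y′ and subtracting 2^{−i} on Y ∖ Y′. Its entries are multiples of 2^{1−i} in [0, 1]. Since y^i_e ≥ 2^{−i} on Y, we have

E[y^{i−1}_e | y^i] ≤ (1 + 2η_i)y^i_e,

y^{i−1}(C) ≥ (1 − 6η_i)y^i(C) − 2^{1−i}ℓ(η_i).

Let F be the set with incidence vector y⁰. As Ση_i ≤ ε/6, both assertions hold with Λ = 1 + Σ_{i≥1} 2^{1−i}ℓ(η_i). This sum is O(γ³ log γ), because ℓ(η_i) = O(i^13 γ³ log γ). □

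## 7. Node and edge survivability combined.

We can now bound the integrality gap.

**THEOREM 7.1.** *Let k be common to all pairs, assume (2.2), and let r be arbitrary. For every solution x of (2.1) there is a feasible network of cost at most Γ·cᵀx, where*

Γ = O(Δ³(k + 1)^18 log(2Δ(k + 1))).

*Proof.* Take H from Lemma 3.2 with θ = max{1, (k + 1)/d}. Its expected cost is at most 2(k + 1)²cᵀx, and 𝒞(H) is β-light for β = 4Δ(k + 1)³.

Let Λ be given by Theorem 6.2 for this β and ε = 1/2. Then γ = O(Δ(k + 1)^6), so Λ has the order claimed for Γ. Put M = 2Λ + 2 and F_1 = {e : Mx_e ≥ 1}. Apply Theorem 6.2 to 𝒞(H) and the vector equal to 0 on F_1 and to Mx elsewhere. The resulting set F_2 is disjoint from F_1, and F_1 ∪ F_2 has expected cost at most (3/2)M·cᵀx.

Consider a failure cut C separating s from t. If C ∉ 𝒞(H), then H supplies at least Δd ≥ d_st edges. Otherwise let g = d_st − |F_1 ∩ C|, and suppose that g ≥ 1. Since x ≤ 1, we have x(C ∖ F_1) ≥ g, and therefore

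|F_2 ∩ C| ≥ Mg/2 − Λ ≥ g.

Thus H ∪ F_1 ∪ F_2 satisfies (2.1)(ii) in every outcome.

By Jain (2001), some edge set of cost at most 2cᵀx satisfies (2.1)(i). Adding it gives a random network that is always feasible and has expected cost at most Γ·cᵀx. □

For large requirements, the loss in cost can be exchanged for a small loss in capacity.

**THEOREM 7.2.** *There is an absolute constant a with the following property. Let 0 < ε < 1, let k be common to all pairs, and assume (2.2) with*

d ≥ a(Δ(k + 1)/ε)^22.

*The d_st need not be integers. For every x satisfying (2.1)(ii), (iii), there is a random network F with Pr[e ∈ F] ≤ x_e for all e. In every outcome, after the deletion of any set of at most k nodes, each surviving pair s, t is joined in F by at least (1 − ε)d_st edge-disjoint paths. In particular, some such network costs at most cᵀx.*

*Proof.* Apply Lemma 3.2 with θ = ε/(8(k + 1)), as the bound on d permits. Then Pr[e ∈ H] ≤ εx_e/4 and β = 32Δ(k + 1)⁴/ε.

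Apply Theorem 6.2 to 𝒞(H) and (1 − ε/2)x, with accuracy ε/4. Call the result F′, and let F = H ∪ F′. We have

Pr[e ∈ F] ≤ εx_e/4 + (1 + ε/4)(1 − ε/2)x_e ≤ x_e.

Here γ = O(Δ(k + 1)^7/ε³), so Λ ≤ εd/4 if a is large enough. Every C ∈ 𝒞(H) separating s from t then satisfies

|F′ ∩ C| ≥ (1 − 3ε/4)d_st − Λ ≥ (1 − ε)d_st.

All other failure cuts contain at least Δd edges of H. Menger's theorem completes the proof. □

Example 2.3 shows that no threshold below k/ε is possible. Without upper bounds on the variables, the model becomes network synthesis under node failures, and we obtain the following.

**COROLLARY 7.3.** *Under the hypotheses of Theorem 7.2, let r = 0 and allow any number of copies of each edge. Then the integer optimum is at most 1/(1 − ε) times the LP optimum.*

*Proof.* Let x be an optimum solution without upper bounds. Spread x_e/(1 − ε) over enough parallel copies of e to make all values at most 1. Apply Theorem 7.2 with the requirements d_st/(1 − ε). □

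For fixed k, Δ, and ε, the random networks in the proofs of Theorems 7.1 and 7.2 can be sampled in polynomial time. The inequalities of (2.1), and those of the polytopes in § 3, are separated by minimum cut computations. The ellipsoid method therefore solves (2.1) and writes down the distributions of Lemma 3.1 with polynomial support; see Grötschel, Lovász, and Schrijver (1988).

For each Z, the members of 𝒞(H) correspond to cuts of (V, H) − Z within a constant factor of the minimum. Such cuts can be listed in polynomial time (Nagamochi, Nishimura, and Ibaraki (1997)). In §§ 4–6 it suffices to define separability and windows using only the listed separations and their colorings. The remaining steps are graph searches, matchings, and flows. The survivability guarantees then hold in every run, and the cost bounds hold in expectation.

We have not determined the true order of the gap. For uniform requirements it lies between k + 1 and O((k + 1)^18 log(k + 2)). Our argument also leaves open whether a bound in terms of k alone holds without assumption (2.2).
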